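# Nominal Unification with Recursive Let, Linear Environment Variables and Non-Capture Constraints Is Tower-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal unification of higher-order expressions with a recursive let is known to be NP-complete when all letrec-environments are written out. We extend decidability to problems with environment variables, provided that each of them occurs at most once in the expressions. Expression variables may be repeated, and the binders of environment variables may be restricted by non-capture constraints. This problem is TOWER-complete. Without non-capture constraints it is in NEXPTIME. The occurrence restriction is sharp: solvability is undecidable if a single environment variable may occur twice.

**Keywords:** nominal unification, recursive let, environment variables, non-capture constraints, non-elementary complexity

## 1 Introduction

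Nominal unification [18] solves equations between expressions with binders up to $\alpha$-equivalence. For abstractions and function symbols it takes polynomial time [4, 8]. Schmidt-Schauß, Kutsia, Levy and Villaret [10] added the recursive let of call-by-need calculi. Their main theorem gives a unification algorithm running in nondeterministic polynomial time, for inputs that list every binding of every letrec.

The rules of such calculi usually leave most of an environment unspecified. An example is
$$((\mathtt{letrec}\ E\ \mathtt{in}\ X)\ Y)\ \to\ \mathtt{letrec}\ E\ \mathtt{in}\ (X\ Y).$$
Here the *environment variable* $E$ stands for any number of bindings. The rule needs the *non-capture constraint* that no binder of $E$ is free in $Y$. Overlapping left-hand sides of such rules leads to unification problems with both features.

Matching with environment variables is treated in [10] and in its journal version [11], and both leave unification as future work. Schmidt-Schauß and Sabel [13] handle environment variables and non-capture constraints under occurrence restrictions, but for syntactic equality instead of $\alpha$-equivalence. The closest work is by Schmidt-Schauß and Kutz [12], which we report from memory. They obtain NP-completeness when environment variables *and* expression variables occur at most once. For repeated expression variables they sketch an algorithm over garbage-free expressions and conjecture that the decision problem is harder.

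We allow repeated expression variables and arbitrary ground expressions. The difficulty is that an unknown environment may have to be invariant under unknown permutations. It then needs many symmetric copies of its bindings, and their new binders may have to occur in the values of other variables. We separate bindings with few copies from bindings with very many. The former are kept. For the latter, linear equations over the natural numbers provide an unlimited supply of suitable binders, from which the copies are rebuilt. Closing a finite structure under symmetries is in the spirit of Hrushovski [6], and counting atoms by the sets that contain them is familiar from set constraints with cardinalities [7].

*Results*: Call a problem environment-linear if each environment variable occurs at most once in its expressions. This class contains all unification problems of [10].

- Environment-linear problems with freshness and non-capture constraints are decidable (Theorem 4.4) and TOWER-complete (Theorem 5.5). The height of the tower of exponentials grows linearly with the number of explicit bindings that stand beside environment variables.
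- Without non-capture constraints they are in NEXPTIME (Proposition 4.5).
- If one environment variable occurs twice and all others once, solvability is undecidable, even for equations without constraints (Theorem 6.1).

Our algorithm decides solvability and returns a ground solution. Unlike the algorithm of [10], it does not return a complete set of unifiers.

## 2 The Language of Expressions and Unification Problems

Let $\mathbb A$ be a countably infinite set of atoms. Ground expressions are
$$e::=a\mid\lambda a.e\mid(f\ e_1\ldots e_k)\mid(\mathtt{letrec}\ a_1.e_1;\ldots;a_k.e_k\ \mathtt{in}\ e_0),\qquad k\ge0 .$$
Tuples are function applications, and $0$ is the empty tuple. The bindings of a letrec are unordered. Its binders $a_i$ must be distinct, and their scope consists of all *components* $e_0,\ldots,e_k$. We write $FA(e)$ for the free atoms of $e$ and $LA(\mathit{env})$ for the binders of an environment. Permutations move finitely many atoms and act on free and bound occurrences.

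We denote $\alpha$-equivalence by $\sim$. For two letrec-expressions or two abstractions, $u\simeq v$ means that they have the same binders and that corresponding components are $\alpha$-equivalent. Then $u\sim v$ holds iff $\pi u\simeq v$ for a permutation $\pi$ that fixes $FA(u)$ pointwise. An atom is equivalent only to itself, and applications are compared argumentwise. The relation $\sim$ is a congruence that is preserved by permutations and preserves free atoms. If $\pi$ fixes $FA(e)$ pointwise, then $\pi e\sim e$.

Expressions in problems may also contain suspensions $\pi\cdot X$ of expression variables and, as items of an environment, suspensions $\pi\cdot E$ of environment variables. A ground substitution maps $X$ to a ground expression and $E$ to a finite, possibly empty, environment. It is applied without renaming, so it may capture atoms.

**Definition 2.1.** A *problem* is a finite set of equations $s\doteq t$, freshness constraints $a\#e$, and non-capture constraints $LA(E)\#e$. A ground substitution $\sigma$ is a *solution* if every instantiated letrec has distinct binders and, respectively,
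$$s\sigma\sim t\sigma,\qquad a\notin FA(e\sigma),\qquad LA(E\sigma)\cap FA(e\sigma)=\emptyset .$$
The problem is *environment-linear* if every environment variable occurs at most once in the expressions $s,t,e$ taken together. The left sides $LA(E)$ do not count as occurrences. A *slot* is an explicit binding of a letrec that also has an environment variable among its items.

Throughout, $n$ is the size of the problem and $d$ is its number of slots. Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class TOWER consists of the problems decidable in time $\exp_{p(n)}(1)$ for an elementary function $p$. Completeness refers to elementary many-one reductions [14].

Environment-linear problems can be *flattened* in polynomial time without changing $d$. Replace $\pi\cdot E$ by $E$, and accordingly each $LA(E)\#e$ by $LA(E)\#\pi e$. Environment variables without an occurrence are made empty and removed. Then name all subexpressions by variables. The constraints now have the forms $a\#X$ and $LA(E)\#X$, and there are three kinds of equations:

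- equations $X\doteq\pi\cdot Y$;
- *full definitions* $X\doteq e$, where $e$ is an atom, or one constructor applied to expression variables, without environment variables;
- *partial definitions*
$$\delta:\quad X\doteq\mathtt{letrec}\ a_1.Y_1;\ldots;a_k.Y_k;E_1;\ldots;E_l\ \mathtt{in}\ Y_0,\qquad l\ge1.\tag{1}$$

Whenever a partial definition $\delta$ is under discussion, we use the notation (1). Its slots are written $(\delta,i)$ for $1\le i\le k$.

## 3 A Decision Algorithm for Environment-Linear Problems

Fix a flat environment-linear problem. By padding, we assume that $n$ exceeds a sufficiently large absolute constant.

### 3.1 Sketches

We add an infinite set $\Omega$ of *reserve* atoms and call the atoms in $\mathbb A$ *ordinary*. Permutations preserve these two sorts. A *sketch* is built like a ground expression over ordinary atoms, except that its letrec-nodes have the form
$$w=(\mathtt{letrec}\ a_1.t_1;\ldots;a_k.t_k;\ B\ \mathtt{in}\ t_0)^j_C .$$
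The number $j\ge0$ is the *rank*. The sets $B,C\subseteq\mathbb A\cup\Omega$ are finite, and $\{a_1,\ldots,a_k\}$, $B$, $C$ are pairwise disjoint. The atoms in $B$ are *idle binders*: they are bound at $w$ but have no right-hand side yet. The atoms in the *cloud* $C$ count as free. Thus the binders, the free atoms and the scope of $w$ are
$$Bd(w)=\{a_1,\ldots,a_k\}\cup B,\qquad FA(w)=C\cup\Big(\bigcup_i FA(t_i)\setminus Bd(w)\Big),\qquad Sc(w)=FA(w)\cup Bd(w).$$
The relations $\simeq$ and $\sim$ are defined as before, where $\simeq$ also requires equal $B$, $C$ and $j$. A usual letrec is a node with $B=C=\emptyset$ and $j=0$.

The *places* of a sketch are the positions of its atom leaves and its clouds. The *trace* of an atom in a sketch is the set of places where it occurs free. The trace of a binder of a node is the set of places where it binds an occurrence. Two idle binders of the same node are *twins* if their traces are equal.

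**Lemma 3.1.** We have $s\sim t$ iff there is an isomorphism $\phi$ of the syntax trees, which may reorder bindings and which preserves constructors and ranks, such that:

- (a) $\phi$ maps the trace of each atom in $s$ onto its trace in $t$;
- (b) $\phi$ maps the trace of each $\lambda$-binder and each non-idle letrec-binder onto the trace of the corresponding binder;
- (c) for each letrec-node $p$, each sort and each set $T$ of places, the number of idle binders of $p$ with that sort and trace $T$ equals the number of idle binders of $\phi p$ with that sort and trace $\phi T$.

In particular, $(x\ y)t\sim t$ if $x$ and $y$ have the same sort and the same trace in $t$.

*Proof.* Both directions are by induction. Necessity holds because a permutation that fixes the free atoms changes none of the data in (a)–(c).

For sufficiency, consider a root that binds atoms. By (a), $FA(s)=FA(t)$ and the clouds at the roots agree. By (b) and (c), there is a bijection between the binders of the roots that respects sorts, traces and the correspondence of bindings. The binders are not free, so it extends to a permutation $\pi$ fixing $FA(s)$ pointwise. The restrictions of $\phi$ satisfy (a)–(c) for the components of $\pi s$ and $t$. Hence $\pi s\simeq t$.

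For the last statement take the identity as $\phi$. ∎

**Remark 3.2.** Suppose that a map $\Phi$ on sketches commutes with permutations up to $\sim$ and creates no free atoms. If $\pi$ fixes $FA(s)$ pointwise, then $\Phi(s)\sim\pi\Phi(s)\sim\Phi(\pi s)$. So an inductive proof that $\Phi$ preserves $\sim$ only has to treat pairs $s\simeq t$ at binding nodes.

### 3.2 Certificates

**Definition 3.3.** A *certificate* consists of a sketch $X\theta$ for each expression variable, a finite set $L_E\subseteq\mathbb A\cup\Omega$ for each environment variable, and a letrec-sketch $w_\delta$ for each partial definition. It must satisfy the following conditions.

- **(C1)** $\theta$ satisfies the equations $X\doteq\pi\cdot Y$, the full definitions and the freshness constraints. For each constraint $LA(E)\#X$ we have $L_E\cap FA(X\theta)=\emptyset$.
- **(C2)** For each $\delta$, we have $X\theta\sim w_\delta$, the body of $w_\delta$ is equivalent to $Y_0\theta$, and $Bd(w_\delta)$ is the disjoint union of $\{a_1,\ldots,a_k\},L_{E_1},\ldots,L_{E_l}$.
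- **(C3)** For each slot $(\delta,i)$, either $w_\delta$ has a binding $a_i.t$ with $t\sim Y_i\theta$, or the slot is *deferred*. The latter means that $a_i$ is idle in $w_\delta$, that $FA(Y_i\theta)\subseteq Sc(w_\delta)$, and that the rank of $w_\delta$ is positive and exceeds all ranks in $Y_i\theta$.
- **(C4)** Below a node of rank $j>0$, all ranks are smaller than $j$.
- **(C5)** For each deferred slot $(\delta,i)$, the binder $a_i$ has a twin $\omega_{\delta,i}\in\Omega$ in $w_\delta$.

The *size* of a certificate is its number of symbols, including the elements of all sets. Its *rank* is the largest rank in it.

### 3.3 Rules of the Algorithm LetrecEnvSolve

**Rule (Expand).** This rule applies to a certificate of rank $r>0$. Let $N\ge n$ bound its size.

A *view* of a node $w$ of rank $r$ is a pair $v=(\delta,\mu)$, where $\mu$ is the restriction to $Sc(w_\delta)$ of a permutation $\pi$ with $\pi w_\delta\simeq w$. A *task* of $w$ is a pair $(v,i)$, where $v=(\delta,\mu)$ is a view and $(\delta,i)$ is deferred. Since $\mu$ is a bijection onto $Sc(w)$, there are at most $J=d\cdot N!$ tasks.

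Adjoin new ordinary atoms $(\omega,1),\ldots,(\omega,J)$, the *clones* of $\omega$, for each $\omega\in\Omega$. For a set $S$ of old atoms, $S^+$ consists of $S$ and the clones of its reserve atoms. For a sketch $t$, let $t^+$ arise by replacing all its sets $B,C$ by $B^+,C^+$.

We obtain $t^*$ from $t^+$ by changing each node that comes from a node $w$ of rank $r$. By (C4), these nodes are not nested. Choose an injective numbering $\iota$ of the tasks of $w$ by numbers in $\{1,\ldots,J\}$. For each view $v=(\delta,\mu)$ put
$$b_{v,i}=(\mu\omega_{\delta,i},\ \iota(v,i)),\qquad \rho_v=\prod_{(\delta,i)\text{ deferred}}(\mu a_i\ \ b_{v,i}).$$
The swappings in this product are disjoint. For each task, remove $b_{v,i}$ from the idle binders and add the binding
$$b_{v,i}\,.\,\rho_v\big((\mu\cdot Y_i\theta)^+\big).$$
Here $\mu$ is extended arbitrarily to a permutation of the old atoms. Finally, set the rank of the node to $0$.

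The result of the rule consists of the sketches $(X\theta)^*$, the sets $L_E^+$, and the sketches $w_\delta^*$. The exception is that for $w_\delta$ of rank $r$ we take $\rho_{(\delta,\mathrm{id})}\,w_\delta^*$.

**Rule (Erase).** This rule applies to a certificate of rank $0$. Delete all clouds and reserve atoms, and replace each remaining idle binder $b$ by the binding $b.0$. Let $X\sigma$ be the result for $X\theta$. If $E$ occurs in $\delta$, let $E\sigma$ consist of those bindings of the result for $w_\delta$ whose binders lie in $L_E$. Rename all clones injectively to unused atoms of the original $\mathbb A$, and output $\sigma$.

The algorithm LetrecEnvSolve guesses and checks a certificate of rank at most $d$ and size at most $\exp_{4d+4}(n)$. It applies (Expand) until the rank is $0$, and then applies (Erase).

**Example 3.4.** Consider, without flattening,
$$X\doteq\mathtt{letrec}\ z.a;E\ \mathtt{in}\ 0,\qquad X\doteq(a\ b)\cdot X,\qquad LA(E)\#a .$$
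A certificate is given by $X\theta=w_\delta=(\mathtt{letrec}\ \{z,\omega\}\ \mathtt{in}\ 0)^1_{\{a,b\}}$ and $L_E=\{\omega\}$. The slot is deferred. The two views are the identity and $(a\ b)$, so (Expand) creates the bindings $(\omega,1).a$ and $(\omega,2).b$. Swapping $z$ with $(\omega,1)$ turns the first into $z.a$. The second becomes part of $E\sigma$.

## 4 Soundness, Completeness, and Complexity of LetrecEnvSolve

**Lemma 4.1.** (Expand) yields a certificate of smaller rank and of size $2^{O(N\log N)}$.

*Proof.* In $t^+$, a clone occurs exactly where its reserve atom occurs. Hence $FA(t^+)=FA(t)^+$, and $t\mapsto t^+$ preserves $\sim$ by Lemma 3.1. Extend each permutation $\pi$ of the old atoms by $\pi^+(\omega,j)=(\pi\omega,j)$. We show four properties for sketches that satisfy (C4) and have ranks at most $r$.

(i) *$FA(t^*)=FA(t)^+$.* By (C3), the right-hand sides added at $w$ have their free atoms in $Sc(w)^+$. The set of binders of the node remains $Bd(w)^+$.

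(ii) *Up to $\sim$, $t^*$ does not depend on the choices.* The extension of $\mu$ is irrelevant by (C3). Two numberings at $w$ differ by a permutation of $\{1,\ldots,J\}$. Let it act on the second coordinate of the clones of the idle reserve atoms of $w$. This moves only binders of $w^*$. It fixes every sketch of the form $u^+$, because each set in $u^+$ contains all clones of an atom or none. It therefore carries one result to the other.

(iii) *$(\pi t)^*\sim\pi^+t^*$.* The views of $\pi w$ are the pairs $(\delta,\pi\mu)$ for the views $(\delta,\mu)$ of $w$. By (ii), we may transport the choices along this correspondence.

(iv) *$s\sim t$ implies $s^*\sim t^*$.* Use induction. By (i) and (iii), the argument of Remark 3.2 applies with $\pi^+$ in place of $\pi$. Two nodes $s\simeq t$ of rank $r$ have the same views, so with the same choices they receive the same new bindings. Their old components, and all other constructors, are covered by the induction hypothesis.

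The permutations of the problem satisfy $\pi^+=\pi$, and $*$ commutes with the constructors of full definitions. Thus (i), (iii) and (iv) give (C1). They also give (C2), and (C3) for non-deferred slots, when $w_\delta$ does not have rank $r$. If such a $w_\delta$ has a deferred slot $(\delta,i)$, its rank lies strictly between $0$ and $r$. Then $*$ coincides with $+$ on $w_\delta$ and on $Y_i\theta$, so (C3) and (C5) persist.

Now let $w_\delta$ have rank $r$, and put $v=(\delta,\mathrm{id})$ and $\rho=\rho_v$. Since $\rho$ only permutes binders of $w_\delta^*$, we have $\rho w_\delta^*\sim w_\delta^*\sim(X\theta)^*$, and the set of binders is $Bd(w_\delta)^+$. Let $u$ be a component of $w_\delta$. By (C5), $a_i$ and $b_{v,i}$ have the same trace in $u^+$, so $\rho u^+\sim u^+=u^*$ by Lemma 3.1. The old non-idle binders are fixed by $\rho$. For a deferred slot, the involution $\rho$ turns the binding of the task $(v,i)$ into $a_i.(Y_i\theta)^+$ up to $\sim$, and $(Y_i\theta)^+=(Y_i\theta)^*$. Hence (C2) and (C3) hold, and no slot of $\delta$ remains deferred.

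Every node of positive rank in the result is a permuted copy of some $u^+$, where $u$ is an old node of rank below $r$. This gives (C4) and the decrease in rank. Finally, at most $N$ nodes each receive at most $J$ bindings of size $O((J+1)N)$. ∎

**Lemma 4.2.** (Erase) outputs a solution whose size is linear in that of the certificate.

*Proof.* Erasure commutes with permutations and with the constructors of full definitions, and it creates no free atoms. By Remark 3.2 and induction, it preserves $\sim$. Since $LA(E\sigma)=L_E\cap\mathbb A$, condition (C1) covers everything except the partial definitions. At rank $0$ no slot is deferred, so these hold by (C2) and (C3). The value $E\sigma$ is well defined because $E$ occurs only once. ∎

**Lemma 4.3.** A solvable flat environment-linear problem has a certificate of rank at most $d$ and size at most $\exp_{4d+4}(n)$.

*Proof.* Let $\sigma$ be a solution, and let $v_\delta$ be the instance of the right side of $\delta$.

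*Step 1: small and large slots.* For a ground letrec-expression $v$ put
$$O_{\delta,i}(v)=\{\pi a_i\mid\pi v_\delta\simeq v\}.$$
This set is empty or has cardinality $o_{\delta,i}=|O_{\delta,i}(v_\delta)|$. One of the $d+1$ intervals $(\exp_{4k}(n),\exp_{4k+4}(n)]$, for $0\le k\le d$, contains none of the $d$ numbers $o_{\delta,i}$. Write it as $(q,\exp_4(q)]$. A slot is *small* if $o_{\delta,i}\le q$. Otherwise it is *large*, and $o_{\delta,i}>\exp_4(q)$.

*Step 2: truncation.* Let $s_1<\cdots<s_r$ be the sizes of those $v_\delta$ for which $\delta$ has a slot. Then $r\le d$. For a ground expression $v$, define a sketch $\tau(v)$ by the first applicable case.

1. If $v\sim\pi(X\sigma)$ for some $\pi$ and some $X$ with a full definition, keep the top constructor and apply $\tau$ to all immediate subexpressions.
2. If $\pi v_\delta\simeq v$ for some $\pi$ and $\delta$, keep the body and the bindings whose binders lie in $O_{\delta',i}(v)$ for some small slot $(\delta',i)$. Apply $\tau$ to these components, and make all other binders idle. The cloud is $FA(v)$. The rank is $j$ if $v$ has size $s_j$, and $0$ if there is no such $j$.
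3. Otherwise, $\tau(v)=0$.

The case distinction is invariant under permutations and $\sim$. We have $\tau(\pi v)=\pi\tau(v)$ and $FA(\tau(v))\subseteq FA(v)$. By Remark 3.2 and induction, $\tau$ preserves $\sim$, and in cases 1 and 2 it also preserves $\simeq$.

Put $X\theta=\tau(X\sigma)$, $w_\delta=\tau(v_\delta)$ and $L_E=LA(E\sigma)$. The properties of $\tau$ give (C1) and (C2). Condition (C4) holds because proper subexpressions are smaller. If the binding of a slot $(\delta,i)$ is not kept in $w_\delta$, then $v_\delta$ falls under case 2 and the slot is large. It is deferred in the sense of (C3), because $Y_i\sigma$ is smaller than $v_\delta$ and $FA(Y_i\sigma)\subseteq Sc(w_\delta)$.

Expressions in cases 1 and 2 have the size of some $X\sigma$. Hence the recursion has depth at most $n+1$. Its branching is at most $nq+1$, and $n\le q$. Call an atom *named* if it occurs in the problem, or occurs in one of our sketches outside the sets $B,C$. Other atoms are *anonymous*. There is a common bound $M=2^{O(q\log q)}$, with $M\ge n$, on the numbers of places, of named atoms, of positions of sets $B,C,L_E$, and of symbols outside these sets. It remains to bound the sets and to achieve (C5).

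*Step 3: deferred binders have many twins.* If $\pi v_\delta\simeq v_\delta$, then $\pi w_\delta\simeq w_\delta$. Apply Lemma 3.1(a) to the components. This gives a permutation of the places of $w_\delta$ that maps the trace of each binder $x$ to the trace of $\pi x$. So $\pi$ maps twin classes onto twin classes.

For a deferred slot, all twin classes that meet $O_{\delta,i}(v_\delta)$ therefore have the same size. There are at most $2^M$ twin classes. Hence the class of $a_i$ has more than $\exp_4(q)/2^M$ elements.

*Step 4: replacing the anonymous atoms.* The *colour* of an anonymous atom is the collection of positions of sets $B,C,L_E$ that contain it. For each nonempty colour $\kappa$ that occurs, let $x_\kappa$ be its number of atoms. There are at most $2^M$ such colours. Given vectors $y,z$ of natural numbers, we can replace the atoms of colour $\kappa$ by $y_\kappa$ new ordinary atoms and $z_\kappa$ new reserve atoms of that colour.

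Anonymous atoms are fixed by the permutations of the problem, and they can be bound only as idle binders. Thus the colour of such an atom determines its free and bound traces in all sketches mentioned in (C1)–(C3). The requirements on inclusion and disjointness of sets hold atom by atom, so they survive every replacement. Ranks are unchanged.

For each equivalence required by (C1)–(C3), fix an isomorphism as in Lemma 3.1. Conditions (a) and (b) also survive every replacement. The conditions (c) form a linear system $Ax=b$. The entries of $A$ lie in $\{-1,0,1\}$. The entries of $b$ account for named atoms and have absolute value at most $M$. Consequently, the replacement satisfies (C1)–(C4) whenever
$$Ay=b\quad\text{and}\quad Az=0.$$

We use Pottier's bound [9]: for an integer matrix $A'$, every componentwise minimal nonzero solution of $A'u=0$ in natural numbers satisfies
$$\|u\|_1\le\Big(1+\max_i\sum_j|A'_{ij}|\Big)^{\operatorname{rank}A'}.$$
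Take $A'=(A\mid-b)$, and write its solution $(x,1)$ as a sum of minimal solutions. This gives
$$x=y+z^1+\cdots+z^m,\qquad Ay=b,\qquad Az^j=0,$$
where every summand has norm at most $R=(1+2^M+M)^{2^M+1}$. For each colour with $x_\kappa>R$, choose a summand $z^j$ with $z^j_\kappa>0$. Let $z$ be the sum of the chosen vectors, and perform the replacement with $y$ and $z$.

Since $q\ge n$ is sufficiently large,
$$2^M(M+2^MR)\le\exp_3(O(q\log q))\le\exp_4(q).$$
By Step 3, the binder $a_i$ of a deferred slot had more than $2^MR$ anonymous twins. More than $R$ of them shared a colour $\kappa$, so $z_\kappa>0$. A reserve atom of this colour is a twin of $a_i$. This proves (C5).

The size of the certificate is at most $M+M(M+R+2^MR)\le\exp_4(q)\le\exp_{4d+4}(n)$. ∎

**Theorem 4.4.** LetrecEnvSolve is a sound and complete decision algorithm for environment-linear problems with freshness and non-capture constraints. A solvable problem of this kind, of size $n$ and with $d$ slots, has a solution of size $\exp_{O(d+1)}(n)$. Solvability is decidable in deterministic time $\exp_{O(d+1)}(n)$.

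*Proof.* Lemmas 4.1 and 4.2 give soundness, and Lemma 4.3 gives completeness. There are at most $d$ applications of (Expand), and each adds at most two exponentials to the size. Enumerating all candidate certificates up to renaming, and checking them by exhaustive search, adds a constant number of exponentials. ∎

If only the freshness constraints of [10] are allowed, an unknown environment may capture every atom in its scope. This gives a much smaller bound.

**Proposition 4.5.** A solvable environment-linear problem without non-capture constraints has a solution of size $2^{n^{O(1)}}$. Solvability of these problems is in NEXPTIME.

*Proof.* Let $\sigma$ solve the flattened problem. Define a map $\tau'$ on ground expressions like $\tau$, but change case 2 as follows. Consider a class of expressions falling under case 2, up to permutations and $\sim$. Fix a representative $v$, and for each $v_\delta$ in the class fix $\pi_\delta$ with $\pi_\delta v_\delta\simeq v$. Keep only the body of $v$ and the at most $d$ bindings of the atoms $\pi_\delta a_i$, and apply $\tau'$ to these components. Then add a binding $b.0$ for every atom $b$ that is now free. The resulting closed expression $\hat v$ is the value of $\tau'$ on the whole class.

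The map $\tau'$ commutes with permutations up to $\sim$ and creates no free atoms. By Remark 3.2 and induction, it preserves $\sim$. Hence $X\sigma'=\tau'(X\sigma)$ satisfies everything except possibly the partial definitions.

For such a definition $\delta$, take $\tau'(v_\delta)$ in case 1 and $\pi_\delta^{-1}\hat v$ in case 2. This expression is equivalent to $X\sigma'$ and has the required body and explicit bindings. Assign its other bindings to $E_1$, and make $E_2,\ldots,E_l$ empty.

Each of the at most $n+1$ levels of the recursion multiplies the size by $O(n)$. By Lemma 3.1, a guessed solution can be verified in nondeterministic time polynomial in its size. ∎

## 5 Hardness of Environment-Linear Unification

We construct sets of atoms whose sizes form a tower of exponentials. As in Stockmeyer's yardstick method [16], each set is used to define the next one. In this section and the next, we write $=$ for $\sim$ and denote the value of a variable by the variable itself.

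### 5.1 Permutation Variables and Bounded Sets

We may use unknown permutations $P$, as in equivariant unification [5]. To eliminate them, name all subexpressions $Pe$ and $P^{-1}e$ by new variables. Then $P$ occurs only in equations $Ps_j\doteq t_j$, for $1\le j\le k$. Replace these by
$$\mathtt{letrec}\ E\ \mathtt{in}\ (s_1,\ldots,s_k)\doteq\mathtt{letrec}\ E'\ \mathtt{in}\ (t_1,\ldots,t_k)$$
with new $E,E'$. A solution yields $P$ by the definition of $\sim$. Conversely, given $P$, let $E$ bind all free atoms of the $s_j$ to $0$, and let $E'=PE$. This translation is polynomial. It adds no slots, no constraints and no repeated environment variables.

For a set of atoms $A=\{x_1,\ldots,x_k\}$, let $\lceil A\rceil=(\mathtt{letrec}\ z_1.x_1;\ldots;z_k.x_k\ \mathtt{in}\ 0)$ with $z_j\notin A$. Then $FA(\lceil A\rceil)=A$ and $\pi\lceil A\rceil=\lceil\pi A\rceil$. Put
$$\mathit{df}(u,v)=|FA(u)\setminus FA(v)|.$$
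This function is invariant under permutations and satisfies the triangle inequality.

For $t=(\mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ (u,v))$ define the set of *elements*
$$\mathit{el}(t)=\{s\mid x.s\in\mathit{env},\ x\in FA(u)\setminus FA(v),\ FA(s)\cap LA(\mathit{env})=\emptyset\}.$$
It depends only on the $\alpha$-class of $t$. Moreover, $\mathit{el}(\pi t)=\pi\,\mathit{el}(t)$ and $|\mathit{el}(t)|\le\mathit{df}(u,v)$.

For an expression $s$ without environment variables, $s\in_{U,V}T$ abbreviates
$$\begin{aligned}
&T\doteq\mathtt{letrec}\ z.s;E\ \mathtt{in}\ (RU,RV),&& z\#s,\quad LA(E)\#s,\\
&RU\doteq\mathtt{letrec}\ z'.z;E'\ \mathtt{in}\ 0,&& LA(E')\#z,\quad z\#RV.
\end{aligned}$$
The atoms $z,z'$, the variables $E,E'$ and the permutation variable $R$ are new at each use. Each use has two slots.

**Lemma 5.1.** Every solution of $s\in_{U,V}T$ satisfies $s\in\mathit{el}(T)$ and $|\mathit{el}(T)|\le\mathit{df}(U,V)$.

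Conversely, let $U=\lceil A\rceil$, $V=\lceil B\rceil$ and $|A\setminus B|=h\ge1$. There is a map $\mathit{box}$, defined on sets $S$ of $h$ expressions and commuting with permutations, with the following property. If $s\in S$ and $z$ is fresh for $S$, then $T=\mathit{box}(S)$ extends to a solution.

*Proof.* The second line forces $z\in FA(RU)\setminus FA(RV)$. The first line then gives the first claim.

For the converse, choose $R$ such that $R(A\cup B)$ avoids the free atoms of $S$. Let $\mathit{box}(S)$ have the body $(RU,RV)$, bind the atoms of $R(A\setminus B)$ bijectively to the members of $S$, and bind those of $RB$ to $0$. Different choices give $\alpha$-equivalent results, so $\mathit{box}$ commutes with permutations. We can arrange that $z$ is the binder of $s$ and that $z'\notin RA$. Then $E$ and $E'$ receive the remaining bindings. ∎

### 5.2 Frames

**Definition 5.2.** A *frame of width* $h$ consists of a finite set $\mathcal G$ of permutations, atoms $a,b,c$, and expressions $K,U,V$, such that:

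- **(F1)** the orbit of $(a,b,c)$ under $\langle\mathcal G\rangle$ consists of $h$ triples, which contain $3h$ distinct atoms;
- **(F2)** every permutation $\pi$ with $\pi K=K$ fixes each of these atoms;
- **(F3)** $\mathit{df}(U,V)\le h$.

The frame is *standard* if $U$ and $V$ have the form $\lceil\cdot\rceil$ and $\mathit{df}(U,V)=h$. A problem *defines width* $h$ if designated atoms, permutations and variables form a frame of width $h$ in every solution, and a standard frame in some solution.

Let $D$ be the orbit of $a$, so $|D|=h$. Width $h$ is defined without slots by a problem of size $O(h)$: list $h$ triples, let one explicit permutation shift them cyclically, let $K$ be the tuple of all their atoms, and put $U=\lceil D\rceil$ and $V=\lceil\emptyset\rceil$.

A *lift* of $\mathcal G$ is a set $\mathcal G'$ of new permutation variables $g'$, one for each $g\in\mathcal G$, with the equations $g'K\doteq gK$. By (F2), $g'$ and $g$ agree on the $3h$ atoms. Given a lift, $\mathrm{Tab}(T,s)$ abbreviates
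$$(a,s)\in_{U,V}T,\qquad g'T\doteq T\quad(g'\in\mathcal G').$$
In a solution, $\mathit{el}(T)$ contains $(ga,gs)$ for all $g\in\langle\mathcal G'\rangle$ and has at most $h$ members. It is therefore the graph of a function on $D$, and we write $T(ga)=gs$. Any expression whose elements form the graph of a function on $D$ is called a *table*. Since $\mathit{el}$ commutes with permutations, we have:

- **(T1)** If $T$ is a table and $\pi K=K$, then $\pi T$ is a table and $(\pi T)(x)=\pi(T(x))$.
- **(T2)** If $T,T'$ are tables and $\pi T=T'$, then $\pi$ permutes $D$ and $T'(\pi x)=\pi(T(x))$.

When we extend a solution, the atoms that occur in it or in its problem, or are moved by it, are called *old*. After a renaming, atoms newly introduced into the problem are not old.

Suppose the frame is standard and the free atoms of $s$ lie in a finite set $A$ of new atoms. Then $\mathrm{Tab}(T,s)$ has the following *copy solution*. Take disjoint new copies $A_x$ of $A$ for $x\in D$, with $A_a=A$, and let $s_x$ be the copy of $s$. Put $T=\mathit{box}\{(x,s_x)\mid x\in D\}$. Let $g'$ act as $g$ on old atoms and map $A_x$ canonically to $A_{gx}$. Several tables with a common lift can use the same copies.

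**Lemma 5.3.** A problem defining width $h$ can be extended to one defining width $3^h$. The extension has six slots and $O(|\mathcal G|+1)$ equations and constraints. It preserves environment-linearity and increases the number of generators by two.

*Proof.* *Part 1: the new pair $U',V'$.* Let $\pi_0=(p_1\ q_1)(p_2\ q_2)(p_3\ q_3)$ with new atoms. With new variables and new permutation variables $P,Q$, add
$$\begin{gathered}
\mathrm{Tab}(T,W),\qquad PK\doteq K,\qquad PW\doteq\pi_0W,\\
QT\doteq T,\qquad QP^3T\doteq PT,\qquad U'\doteq Q^{-1}W,\qquad V'\doteq PU'.
\end{gathered}$$
In a solution put $\gamma(x)=\mathit{df}(T(x),P(T(x)))$. Then $\gamma(a)=\mathit{df}(W,\pi_0W)\le3$. By (T1) and (T2), $Q$ permutes $D$ and maps the pair $(T(x),P^3(T(x)))$ to $(T(Qx),P(T(Qx)))$. The triangle inequality gives $\gamma(Qx)\le3\gamma(x)$. We have $Q^{-1}a=Q^ja$ for some $0\le j<h$, and $U'=T(Q^{-1}a)$. Therefore
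$$\mathit{df}(U',V')=\gamma(Q^ja)\le3^h .$$

Over a standard frame, equality can be attained. Enumerate $D$ as $x_1=a,x_2,\ldots,x_h$, put $\gamma_j=3^j$, and read the index $h+1$ as $1$. Use the copy solution with $T(x_j)=\lceil A_j\rceil$ and $|A_j|=3^{h+1}$. For each $j$, give $P$

- $\gamma_{j+1}/3$ cycles of length six, each with three consecutive atoms in $A_j$;
- $\gamma_j-\gamma_{j+1}/3$ cycles of length three, each with one atom in $A_j$.

All cycles are disjoint, their remaining atoms are new, and $P$ moves nothing else. Then
$$|A_j\setminus PA_j|=\gamma_j,\qquad|A_j\setminus P^3A_j|=\gamma_{j+1}.$$
Choose the names so that $A_1\setminus PA_1=\{p_1,p_2,p_3\}$ and $PA_1\setminus A_1=\{q_1,q_2,q_3\}$.

The pairs $(A_j,P^3A_j)$ and $(A_{j+1},PA_{j+1})$ consist of sets of the same size, with intersections of the same size. The sets $A_j\cup PA_j\cup P^3A_j$ are disjoint for different $j$. So there is one permutation $Q$ that, for all $j$, maps $x_j$ to $x_{j+1}$ and the first pair to the second. All equations now hold, with $U'=\lceil A_h\rceil$, $V'=\lceil PA_h\rceil$ and $\mathit{df}(U',V')=3^h$.

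*Part 2: the new atoms.* Let $\mathcal H$ be a new lift of $\mathcal G\cup\{(a\ b),(b\ c)\}$, and let $g_0\in\mathcal H$ lift $(a\ b)$. With new atoms $a',b',c'$, add
$$\begin{gathered}
a\in_{U,V}X,\qquad gX\doteq X\quad(g\in\mathcal G),\\
(X,(a',b',c'))\in_{U',V'}S,\qquad gS\doteq S\quad(g\in\mathcal H),\\
a'\#g_0a',\qquad b'\#g_0b',\qquad c'\#g_0c',\qquad K'\doteq(K,S).
\end{gathered}$$
We claim that in every solution $(\mathcal H,a',b',c',K',U',V')$ is a frame of width $3^h$. Part 1 gives (F3), and the first line gives $\mathit{el}(X)=D$.

Call the underlying sets of the $h$ old triples *blocks*. A *transversal* is a set consisting of one atom from each block. Two transversals are *adjacent* if they differ in exactly one block. The group $H=\langle\mathcal H\rangle$ permutes the blocks transitively. By conjugating the lifts of $(a\ b)$ and $(b\ c)$, we see that it induces every permutation of the $3h$ atoms that preserves each block. So $H$ is transitive on the $3^h$ transversals, and also on ordered pairs of adjacent transversals.

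The set $\mathit{el}(S)$ contains $(gX,g(a',b',c'))$ for all $g\in H$, and $\mathit{el}(gX)=gD$. As $|\mathit{el}(S)|\le3^h$, it has exactly one member for each transversal $y$. Write the triple in this member as $(a_y,b_y,c_y)$. Then $ga_y=a_{gy}$ for $g\in H$, and likewise for $b_y$ and $c_y$.

Suppose $a_y=a_{y'}$ with $y\ne y'$. Choose a block where $y$ and $y'$ differ. Let $g\in H$ induce the swapping of the two atoms of this block that are not in $y$. Then $gy=y$, the transversal $gy'$ is adjacent to $y'$, and
$$a_{gy'}=ga_{y'}=ga_y=a_y=a_{y'}.$$
By transitivity, the map $y\mapsto a_y$ agrees on all adjacent pairs, so it is constant. This contradicts $a'\#g_0a'$. Hence the map is injective, and so are $y\mapsto b_y$ and $y\mapsto c_y$.

If $a_y=b_{y'}$, then $y\ne y'$, and the same choice of $g$ gives $b_{gy'}=b_{y'}$. This contradicts injectivity. The other two pairs of letters are treated alike, which proves (F1).

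A permutation fixing $K'$ fixes every transversal and permutes $\mathit{el}(S)$. So it fixes each member of $\mathit{el}(S)$, and hence each new triple. This proves (F2).

It remains to extend the solution constructed in Part 1. Take distinct new atoms $a_y,b_y,c_y$ with $(a_D,b_D,c_D)=(a',b',c')$. Put
$$X=\mathit{box}(D),\qquad S=\mathit{box}'\{(\mathit{box}(y),(a_y,b_y,c_y))\mid y\text{ a transversal}\},$$
where $\mathit{box}'$ belongs to $U',V'$. Let the lift of $g$ act as $g$ on old atoms and map $(a_y,b_y,c_y)$ to $(a_{gy},b_{gy},c_{gy})$. By Lemma 5.1 this extends to a solution, and its frame is standard. ∎

### 5.3 Encoding Computations

A *domino system* is a finite set of dominoes with a horizontal and a vertical compatibility relation. A tiling of the torus $\mathbb Z_s\times\mathbb Z_t$ has *initial condition* $w_0\ldots w_{k-1}$ if it places $w_j$ at $(j,0)$.

We use Theorem 6.1.2 of [1], also stated in [17, Theorem 3.2]. It concerns *simple* Turing machines, a normal form of nondeterministic one-tape machines that preserves time and space bounds of at least twice the input length. For each simple machine there are a domino system and a linear-time map from inputs $x$ to words $w$ with $|w|=|x|$, such that:

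- if $x$ is accepted in space $s_0$ and time $t_0$, every torus with $s>s_0+2$ and $t>t_0+2$ has a tiling with initial condition $w$;
- if $x$ is not accepted, no torus with $s,t\ge2$ has such a tiling.

**Lemma 5.4.** Given a domino system, a word $w$ and an environment-linear problem defining width $h$, one can compute in polynomial time an environment-linear extension with at most ten further slots and the following properties. It is solvable if a torus with $h$ cells has a tiling with initial condition $w$. If it is solvable, some torus with both sides at least $2$ has such a tiling.

*Proof.* Let $\Theta$ be the set of triples $(o_0,o_1,o_2)$ of dominoes such that $o_1$ may stand to the right of $o_0$ and $o_2$ above $o_0$. If $\Theta$ is empty, add an unsolvable equation. Otherwise regard its members as new atoms, and fix $p\in\Theta$.

For $i\in\{0,1,2\}$ and a domino $o$, let $B_{i,o}$ consist of the triples whose entry $i$ is $o$, padded with new atoms to size $|\Theta|$. Let $t_i$ be the tuple $(\lceil B_{i,o}\rceil)_o$. For $j<|w|$ choose $p_j\in B_{0,w_j}$. With one common lift, add
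$$\mathrm{Tab}(T_i,t_i)\ \ (i=0,1,2),\qquad\mathrm{Tab}(T_3,\lceil\Theta\rceil),\qquad\mathrm{Tab}(T_4,p).$$
With new permutation variables $P,H_0,H_1,H_2,R_j$, add
$$\begin{gathered}
PK\doteq K,\qquad PT_3\doteq T_3,\qquad Z\doteq PT_4,\\
H_iZ\doteq Z,\quad H_iT_i\doteq T_0\ \ (i=1,2),\qquad H_1H_2K\doteq H_2H_1K,\\
H_0K\doteq H_1K,\qquad H_0T_0\doteq T_0,\qquad R_j(H_1^jPp,\ H_0^jt_0)\doteq(p_j,t_0)\ \ (j<|w|).
\end{gathered}$$

Consider a solution. For $x\in D$, choose $g_x$ in the lifted group with $g_xa=x$. By the first line and (T1), $P$ preserves $g_x\Theta$, and $Z$ is a table with $Z(x)=g_x\xi(x)$ for some $\xi(x)\in\Theta$. Since $T_i(x)=g_xt_i$, the entry $\xi(x)_i$ is the index of the unique component of $T_i(x)$ in which $Z(x)$ is free.

By the second line and (T2), $H_i$ permutes $D$ and maps $(Z(x),T_i(x))$ to $(Z(H_ix),T_0(H_ix))$. Hence $\xi(x)_i=\xi(H_ix)_0$ for $i=1,2$. By (F2), $H_1$ and $H_2$ commute on $D$.

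By the third line, $H_0$ agrees with $H_1$ on $D$, and the argument of $R_j$ equals $(Z(H_1^ja),T_0(H_1^ja))$. So $\xi(H_1^ja)_0=w_j$. Thus $(j,k)\mapsto\xi(H_1^jH_2^ka)_0$ is a doubly periodic tiling with initial condition $w$. Sufficiently large multiples of its periods give the required torus.

Conversely, take a standard frame and identify $D$ with the cells of a tiled torus, with $a$ at the origin. Use the copy solution for the tables. Let $\xi(x)$ list the domino at $x$ and its right and upper neighbours. Within the copy at $x$, let $P$ exchange $p$ and $\xi(x)$.

Let $H_1,H_2$ act on $D$ as the two shifts and fix the other old atoms. Let $H_i$ map the copy of $B_{i,o}$ at $x$ onto the copy of $B_{0,o}$ at $H_ix$, sending $Z(x)$ to $Z(H_ix)$. This is possible because the sets have equal sizes and $\xi(x)_i=\xi(H_ix)_0$. These finite injections extend to permutations. Let $H_0$ agree with $H_1$ on old atoms and shift the copies canonically. The $R_j$ exist by the initial condition. ∎

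**Theorem 5.5.** Solvability of environment-linear problems with freshness and non-capture constraints is TOWER-complete. For each $m\ge1$, such problems with $O(m)$ slots are hard for $m$-fold exponential nondeterministic time.

*Proof.* Membership follows from Theorem 4.4.

Fix a simple machine, a number $m\ge1$ and an input of length $k$. Start with width $k+4$ and apply Lemma 5.3 exactly $m+1$ times. The resulting width is $3^{h'}$ with $h'\ge\exp_m(k)+4$. The torus with sides $3^{\lfloor h'/2\rfloor}$ and $3^{\lceil h'/2\rceil}$ has $3^{h'}$ cells, and both sides are at least $h'$.

Lemma 5.4 now gives a problem with at most $6m+16$ slots, in time polynomial in $k+m$. It is solvable if the machine accepts within time and space $\exp_m(k)$, and unsolvable if the machine does not accept.

For a language in TOWER, choose $m$ as a suitable elementary function of $k$. For the second claim, use $\exp_m(k^{O(1)})\le\exp_{m+1}(k)$ for large $k$. ∎

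## 6 Undecidability with One Repeated Environment Variable

By a theorem of Slobodskoi [15], in the form stated in [2, Theorem 2.1], there is a finitely presented group for which it is undecidable whether a given word has a nontrivial image in some finite quotient. Add a generator equal to the word. It follows that, given a presentation $\langle x_1,\ldots,x_k\mid r_1,\ldots,r_l\rangle$, it is undecidable whether $x_k$ has a nontrivial image in some finite quotient. Bridson and Wilton [3] used finite quotients in a related way, for extension problems of partial permutations.

**Theorem 6.1.** Solvability is undecidable for sets of equations in which one environment variable occurs twice and every other environment variable occurs once.

*Proof.* Let $\bar i$ be the tuple of $i$ zeros, and let $P_1,\ldots,P_k$ be permutation variables. Let $\mathit{env}$ consist of the bindings
$$z_i.(\bar i,a,P_ia)\quad\text{and}\quad z_i'.(\bar i,P_i^{-1}a,a)\qquad(1\le i\le k).$$
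With an atom $b$ different from $a$ and from these binders, consider
$$\begin{gathered}
S\doteq\mathtt{letrec}\ \mathit{env};E\ \mathtt{in}\ 0,\qquad a\#(\mathtt{letrec}\ b.0;E\ \mathtt{in}\ 0),\\
P_iS\doteq S\ \ (1\le i\le k),\qquad P_ka\doteq b,\qquad r_j(P_1,\ldots,P_k)\,a\doteq a\ \ (1\le j\le l).
\end{gathered}$$
The constraint $a\#e$ can be replaced by the equation $\lambda a.Y\doteq\lambda b.e$ with a new variable $Y$. After the permutation variables are eliminated as in Section 5.1, the problem has the stated form.

Suppose it has a solution. The group $G=\langle P_1,\ldots,P_k\rangle$ is finite. The environment $b.0;E$ has distinct binders, so $b\notin LA(E)$. Since $b=P_ka$ occurs in $\mathit{env}$, it is free in $S$. As $G$ preserves $FA(S)$, the whole orbit $Ga$ is free in $S$ and contains no binder of $\mathit{env};E$. In particular $a\notin LA(E)$, and the freshness constraint says that $a$ is free in no right-hand side of $E$.

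Let $N$ be the stabilizer of $a$ in $G$, and let $g\in N$. Since $gS=S$, it preserves the set of right-hand sides of $S$ in which no binder of $S$ is free. So $(\bar i,a,gP_ia)$ is such a right-hand side. It contains $a$, hence it belongs to $\mathit{env}$ and equals $(\bar i,a,P_ia)$ or $(\bar i,P_i^{-1}a,a)$. In the second case $P_ia=a$. In both cases $gP_ia=P_ia$.

Thus $N\subseteq P_iNP_i^{-1}$ for every $i$, and by finiteness $N$ is normal. In $G/N$ all relators are trivial and $P_k$ is nontrivial.

Conversely, let $G$ be a finite quotient in which $x_k\ne1$. Regard its elements as atoms, with $a=1$ and $b=x_k$, and let $P_i$ be left multiplication by $x_i$. Let $S$ have body $0$ and the right-hand sides $(\bar i,g,gx_i)$ for all $i$ and all $g\in G$, with binders outside $G$. Use each right-hand side once if $x_i\ne1$ and twice if $x_i=1$. Then $P_iS=S$. With suitable binder names, the bindings that contain $a$ are exactly $\mathit{env}$. Assigning the others to $E$ gives a solution. ∎

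## 7 Conclusion and Future Research

Nominal letrec unification remains decidable when every environment variable occurs once, even with repeated expression variables and non-capture constraints. This problem is TOWER-complete, and one further occurrence of one environment variable makes it undecidable.

The lower bound uses non-capture constraints. Without them we have shown only the upper bound NEXPTIME. Two tasks for further work are to determine the exact complexity for a small number of slots, which is the typical case for reduction rules, and to find a useful solved form that represents all solutions.

## References

1. Börger, E., Grädel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)
2. Bridson, M.R., Wilton, H.: The triviality problem for profinite completions. Invent. Math. 202 (2015). arXiv:1401.2273
3. Bridson, M.R., Wilton, H.: Undecidability and the developability of permutoids and rigid pseudogroups. Forum Math. Sigma 5 (2017)
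4. Calvès, C., Fernández, M.: A polynomial nominal unification algorithm. Theor. Comput. Sci. 403, 285–306 (2008)
5. Cheney, J.: Equivariant unification. J. Autom. Reasoning 45, 267–300 (2010)
6. Hrushovski, E.: Extending partial isomorphisms of graphs. Combinatorica 12, 411–416 (1992)
7. Kuncak, V., Nguyen, H.H., Rinard, M.: Deciding Boolean algebra with Presburger arithmetic. J. Autom. Reasoning 36, 213–239 (2006)
8. Levy, J., Villaret, M.: An efficient nominal unification algorithm. In: RTA 2010. LIPIcs 6, 209–226 (2010)
9. Pottier, L.: Minimal solutions of linear Diophantine systems: bounds and algorithms. In: RTA 1991. LNCS 488, 162–173 (1991)
10. Schmidt-Schauß, M., Kutsia, T., Levy, J., Villaret, M.: Nominal unification of higher order expressions with recursive let. arXiv:1608.03771 (2016)
11. Schmidt-Schauß, M., Kutsia, T., Levy, J., Villaret, M., Kutz, Y.: Nominal unification and matching of higher order expressions with recursive let. Fundam. Inform. 185(3), 247–283 (2022)
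12. Schmidt-Schauß, M., Kutz, Y.: Nominal unification with letrec and environment-variables (2020). Cited from memory
13. Schmidt-Schauß, M., Sabel, D.: Unification of program expressions with recursive bindings. In: PPDP 2016. ACM (2016)
14. Schmitz, S.: Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1) (2016)
15. Slobodskoi, A.M.: Unsolvability of the universal theory of finite groups. Algebra and Logic 20, 139–156 (1981)
16. Stockmeyer, L.J.: The Complexity of Decision Problems in Automata Theory and Logic. PhD thesis, MIT (1974)
17. Tobies, S.: The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. J. Artif. Intell. Res. 12, 199–217 (2000)
18. Urban, C., Pitts, A.M., Gabbay, M.J.: Nominal unification. Theor. Comput. Sci. 323, 473–497 (2004)
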